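# Imitation Learning beyond the Expert: Optimal Policies from Comparisons and Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive imitation learning from an imperfect expert. The learner never sees a reward. At the states it visits, it may ask the expert to compare two actions or to demonstrate one. Existing guarantees for this feedback stop at one step of policy improvement. We show that the learner can reach the *optimal* policy in an arbitrary Markov decision process, without resets, given a finite policy class $\Pi$ that contains it. Suppose the expert is within $R$ of optimal at the states that the optimal policy visits. Up to polynomial factors in the horizon $H$ and the number of actions $A$, our regret against the optimal policy is $\tilde O(\sqrt{NT\log|\Pi|})$ over $T$ episodes. Here $N$ counts the trajectories that lose less than $2R$. Under an action gap $\Delta$, the number of queries also grows only as $\sqrt T$. Lower bounds show that the count of near-optimal trajectories is necessary, and that neither kind of query suffices alone. For $R=m\Delta$ with $m\le H/2$, the number of episodes needed is $\binom Hm(A-1)^m$ up to polynomial factors.

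A second algorithm handles experts that are arbitrarily far from optimal. In its guarantee, $R$ only bounds how much the expert's suboptimality *varies* among the states of one time step. This covers experts that err at a constant rate over a long horizon.

## 1 Introduction

Learning systems are often supervised by people who cannot perform the task perfectly. Much of the appeal of human feedback is the hope that the learner will end up better than its supervisor.

Interactive imitation learning uses two kinds of supervision. From demonstrations, DAgger learns to match the expert (Ross et al., 2011). From comparisons that follow the expert's action values, AURORAE learns to improve on the expert (Sekhari et al., 2023). That improvement previously required rewards (Ross and Bagnell, 2014; Chang et al., 2015). All of these results hold for arbitrary dynamics, which sets them apart from most of reinforcement learning (RL) theory.

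The improvement, however, is a single step of policy iteration. An expert who would mishandle a good opportunity advises against pursuing it, and a learner who takes the advice never finds it. Guarantees of global optimality instead rely on structure in the dynamics, on coverage, or on an expert who is already optimal. This leaves a basic question open: *in an arbitrary environment, what does it cost to turn an imperfect expert into an optimal policy?*

We show that the cost is the number of trajectories that are optimal to within the expert's error. Our contributions are the following.

- **Nearly optimal experts.** We propose ASCENT (*Advantage SCores with Expert iNTervention*). It has $\sqrt T$ regret against the optimal policy under stochastic dynamics and adversarial initial states. It needs no gap, coverage or completeness condition, and no model of the expert. It queries actively, and makes $\tilde O(\sqrt T)$ queries when there is a gap (Theorem 1).
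- **Lower bounds.** Comparisons alone, or demonstrations alone, force linear regret. With both, the count of near-optimal trajectories is necessary around every suitably normalized deterministic tree. Under a gap, our exponent is exact (Theorem 2).
- **Experts far from optimal.** Our second algorithm, TANDEM, plays episodes in pairs. Its cost depends on how unevenly the expert's suboptimality is spread over states, whatever its size (Theorem 4).

We know of no earlier guarantee of global optimality from a suboptimal expert that holds for arbitrary dynamics and general policy classes, needs neither coverage nor resets, and avoids exhaustive search.

### 1.1 Related works

**Imitation of imperfect experts.** The closest work is Sekhari et al. (2023), whose comparison model we adopt. Sun et al. (2018) shape rewards with an expert's value function and show that planning over a longer truncated horizon brings the learner closer to optimal. Uchendu et al. (2023) need a guide policy that covers the optimal one. Amortila et al. (2022) use resets and linear values. Li (2025) shows that an expert's value oracle can fail to help when the expert is outside the policy class. Our expert may be outside the class, since we realize the optimal policy instead. Brown et al. (2019) and Bıyık et al. (2022) learn rewards from demonstrations and preferences over whole trajectories.

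**Advantages as rewards.** The advantage function of any policy is a shaped version of the reward (Ng et al., 1999). Knox et al. (2024) use this for the optimal advantage and Jia et al. (2025) for arbitrary policies. Marklund and Van Roy (2024) similarly separate a person's goals from their beliefs. We take this fact as our starting point. It supplies a reward signal but does not solve exploration.

**Exploration.** A policy class containing the optimum is insufficient by itself (Du et al., 2020). Positive results assume, for example, low Bellman rank (Jiang et al., 2017), coverability with completeness (Xie et al., 2023), or linear values for all policies (Weisz et al., 2023). Golowich and Moitra (2022) and Gupta et al. (2022) show that approximate values reduce exploration in tabular problems.

**Heuristic search.** Counts of near-optimal paths govern A* with an inexact heuristic (Gaschnig, 1979; Dinh et al., 2007) and optimistic planning (Hren and Munos, 2008). Rohatgi et al. (2025) handle inexact values by backtracking. These methods return to earlier states, which our learner cannot do.

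**Techniques.** We build on Exp4 (Auer et al., 2002), trajectory trees (Kearns et al., 1999), optimism about the unknown (Brafman and Tennenholtz, 2002), self-bounding arguments (Zimmert and Seldin, 2021), randomized label queries (Cesa-Bianchi et al., 2005) and multilevel debiasing (Blanchet and Glynn, 2015).

## 2 Preliminaries

The notation $\tilde O$ hides logarithmic factors in $H$ and $T$, and constants that depend on the link function.

### 2.1 Imitation Learning with Comparisons and Demonstrations

The Markov decision process (MDP) has a countable state space with layers $\mathcal X_0,\dots,\mathcal X_{H-1}$, a set of $A\ge2$ actions, a transition kernel $P$ and rewards $r\in[0,1]$. All value functions vanish at the terminal state $x_H$. An adversary picks the initial state $x_{t,0}$ of each episode $t=1,\dots,T$.

The expert has an unknown, possibly randomized, Markov policy $\pi_e$ with values $V^e$ and $Q^e$. At its current state $x$, the learner can make any number of queries of two kinds.

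- A *comparison* of $a$ and $b$ returns $1$ with probability $\phi(Q^e(x,a)-Q^e(x,b))$, and $0$ otherwise. As in Sekhari et al. (2023), these differences lie in $[-1,1]$ and the link function $\phi$ is known.
- A *demonstration* returns $b\sim\pi_e(x)$.

Each answer uses fresh randomness. We write $\mathrm{Queries}_T$ for the expected total number of queries, and measure regret against the optimal value $V^\star$:
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(V^\star(x_{t,0})-\sum_{h<H}r(x_{t,h},a_{t,h})\Big).$$

The learner has a finite class $\Pi$ of at least two deterministic policies. Let $\Lambda=\ln|\Pi|$.

**Assumption 1.** Some $\pi^\star\in\Pi$ is optimal from every initial state.

Define the gap of an action, the expert's *deficit*, and the expert's advantage by
$$\mathrm{gap}(x,a)=V^\star(x)-Q^\star(x,a),\quad D(x)=V^\star(x)-V^e(x),\quad u(x,a)=Q^e(x,a)-V^e(x).$$
Since $Q^\star(x,a)-Q^e(x,a)=\mathbb E[D(x')\mid x,a]$ for the next state $x'$, we have
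$$u(x,a)=-\mathrm{gap}(x,a)+D(x)-\mathbb E[D(x')\mid x,a].\tag{1}$$

### 2.2 Near-Optimal Histories

A *history* of length $h$ is a sequence $\omega=(x_0,a_0,\dots,x_{h-1},a_{h-1})$. Its weight and its loss are
$$\mu(\omega)=\prod_{i<h-1}P(x_{i+1}\mid x_i,a_i),\qquad \Gamma(\omega)=\sum_{i<h}\mathrm{gap}(x_i,a_i).$$
Let $\Pi(\omega)$ be the set of $\pi\in\Pi$ with $\pi(x_i)=a_i$ for all $i<h$. The empty history has weight $1$ and loss $0$.

**Definition 1.** For $\rho>0$, let
$$N(\rho)=\sup_{x_0}\ \max_{0\le h\le H}\ \sum_\omega\mu(\omega)\,\mathbf 1\{\Gamma(\omega)<\rho,\ \Pi(\omega)\ne\emptyset\},$$
where $\omega$ ranges over the histories of length $h$ that start at $x_0$.

In a deterministic MDP, $N(\rho)$ is at most the largest number, over initial states, of action sequences whose return is within $\rho$ of optimal. In general it is an expected count, so branching by the environment is averaged over.

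The MDP has a *uniform gap* $\Delta$ if, at each state, all actions but one have gap at least $\Delta$.

**Lemma 1.** Under a uniform gap $\Delta$, for every integer $m\ge0$,
$$N((m+1)\Delta)\le N_m:=\sum_{i\le m}\binom Hi(A-1)^i\le(AH)^m.$$

**Example 1.** Fix $R\le1/3$ and a hidden path $x_0,\dots,x_{H-1}$. At $x_h$, one action continues along the path, and continuing at the last step pays $(1+R)/2$. A second action cashes out for $1/2-hR/(2H)$, after which there is no reward and all policies in $\Pi$ act alike. The other actions enter an exponentially large tree with no reward.

An expert who always cashes out has deficit at most $R$ on the path. Its demonstrations are wrong at every step of the path, and its comparisons favor cashing out at every step but the last. Still, $N(2R)\le H+1$.

### 2.3 Link Function and Advantage Scores

**Assumption 2.** There are $g\in C^2[0,1]$ and $K\ge1$ such that $g(\phi(d))=d$ on $[-1,1]$ and $|g|,|g''|\le K$.

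Every $C^2$ link with a positive derivative qualifies, including the linear link $(1+d)/2$ and the logistic link. Set $L=\lceil\log_2(2KHT)\rceil$ and $B=K(L+1)$.

Comparing an action with the expert's *own* action measures its advantage.

**Lemma 2.** There is a procedure $\mathrm{Score}(x,a)$ that uses one demonstration and at most $L+1$ comparisons in expectation. Its output $\hat u$ satisfies $|\hat u|\le B$ and $|\mathbb E\hat u-u(x,a)|\le1/(HT)$. For the linear link, one comparison suffices.

## 3 Optimal Policies from a Nearly Optimal Expert

ASCENT keeps a distribution $p$ over $\Pi$ and follows a policy drawn from it. Let $\omega_h$ be the history of the first $h$ steps of that policy. Define
$$w_h=p(\Pi(\omega_h)),\qquad\tau=\min\{h<H:w_{h+1}<\gamma\},$$
with $\tau=H$ if there is no such $h$. Thus $w_h$ is the mass of the policies that would have acted the same way so far. The episode is *cut* just before this mass would fall below a threshold $\gamma$.

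For each $\pi\in\Pi$, define
$$W_h(\pi)=\frac{\mathbf 1\{\pi\in\Pi(\omega_h)\}}{w_h},\qquad c_h(\pi)=\mathbf 1\big\{p\big(\Pi(\omega_h,x_h,\pi(x_h))\big)<\gamma\big\}.$$
The first is an importance weight. The second indicates whether $\pi$ would be cut at $x_h$.

**Algorithm 1: ASCENT.** *Input:* class $\Pi$, bonus $R$, threshold $\gamma$, step size $\eta$.

Start with $p_1$ uniform. In episode $t$, with $p=p_t$:

1. Receive $x_0$ and draw $\pi_t\sim p_t$.
2. For $h=0,\dots,H-1$, let $a_h=\pi_t(x_h)$ and compute $w_{h+1}$.
   - If $w_{h+1}<\gamma$, execute demonstrations from $x_h$ to the end of the episode, and go to step 3.
   - Otherwise draw $Z_h\sim\mathrm{Bernoulli}(\kappa_h)$, where $\kappa_h=\max\{1-w_{h+1},\gamma\}$. If $Z_h=1$, obtain $\hat u_h=\mathrm{Score}(x_h,a_h)$. Execute $a_h$.
3. Set $p_{t+1}(\pi)\propto p_t(\pi)\exp(\eta\hat g_t(\pi))$, where
$$\hat g_t(\pi)=\sum_{h<\tau}\big(W_{h+1}(\pi)-1\big)\frac{Z_h\hat u_h}{\kappa_h}+R\sum_{h\le\tau,\,h<H}W_h(\pi)c_h(\pi).\tag{2}$$

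A policy is credited with the advantage it collects before its cut, plus a bonus $R$ if it is cut. The expert is rarely consulted while most of the mass agrees with the learner's actions.

### 3.1 Theoretical Analysis

**Assumption 3 (Bounded deficit).** For a known $R\in[0,H]$, we have $D(x)\le R$ at every state that $\pi^\star$ can reach.

The expert may be arbitrarily bad at all other states. Fix $\rho\in(R,2H]$ and $N\ge N(\rho)$, and set
$$\theta=1-\frac R\rho,\qquad\gamma=\frac B\rho\sqrt{\frac{8H\Lambda}{\theta ANT}},\qquad\eta=\frac{\theta\rho\gamma}{8H^2B^2}.\tag{3}$$
All proofs are in Appendix B.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 with parameters (3) satisfies
$$\mathrm{Regret}_T\le17\,\theta^{-3/2}B\sqrt{AH^3NT\ln|\Pi|}.$$
If the MDP also has a uniform gap $\Delta$, then
$$\mathrm{Queries}_T=\tilde O\left(H\cdot\min\left\{T,\ \frac{\theta^{-3/2}\sqrt{AH^3NT\ln|\Pi|}}{\min\{\Delta,\rho\}}\right\}\right).$$

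For $R>0$, the choice $\rho=2R$ gives regret $\tilde O(\sqrt{AH^3N(2R)\,T\ln|\Pi|})$ with no gap condition. Under a uniform gap with $R=m\Delta$, the choice $\rho=(m+1)\Delta$ and Lemma 1 give
$$\mathrm{Regret}_T=\tilde O\Big((m+1)^{3/2}\sqrt{AH^3N_mT\ln|\Pi|}\Big).\tag{4}$$
The exponent is the expert's deficit in units of the gap, where exhaustive search would have the horizon. The value $N$ is used only for tuning: an arbitrary guess $\bar N\ge1$ replaces $\sqrt N$ by $\sqrt{\bar N}+N(\rho)/\sqrt{\bar N}$.

**Intuition of proofs.** Cutting keeps every importance weight below $1/\gamma$. It costs $\pi^\star$ at most $R$, which the bonus repays. The danger is that the learner collects bonuses by spreading its mass over exponentially many trajectories.

Such spreading is expensive. Each cut history has mass below $\gamma$, and few histories have loss below $\rho$. So, outside an event of probability $AHN\gamma$, the learner has already lost $\rho$ by the time it earns $R$. The bonuses therefore amount to at most an $R/\rho$ fraction of the regret, plus a small term. The same split bounds the variance of (2) in terms of the regret. The algorithm never needs to know which histories are near-optimal.

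**Comparison to AURORAE (Sekhari et al., 2023).** That algorithm uses only comparisons and assumes a class containing the expert's preference function. It aims at the policy that is greedy for $Q^e$, which in Example 1 cashes out at once. ASCENT adds demonstrations, assumes a class containing the optimal policy, and competes with that policy. AURORAE has two advantages: it is built on regression oracles, and its bounds become logarithmic under a gap and a small eluder dimension. Our bounds do not involve the eluder dimension.

**Lower bounds.** A *tree* is a deterministic MDP with one initial state in which distinct action sequences lead to distinct states.

**Theorem 2 (Lower bounds).** The following hold on instances that satisfy Assumption 1 and have $D\le R$ at every state.

1. *Both kinds of query are needed.* Let $A=|\Pi|=2$, $H\le2$, $\Delta=1/4$ and $R=1/2$. Any learner that uses only comparisons, or only demonstrations, has $\mathrm{Regret}_T\ge T/8$ on some instance.
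2. *The count is needed around every tree.* Let $M_0$ be any tree whose rewards and gaps lie in $[0,1/2]$. Let $R\le1/4$, and suppose $n\ge2$ complete paths have loss below $R/2$. Let $\Pi$ consist of these paths, and let the link be linear. Take any learner that makes at most $C$ comparisons in expectation on every instance. Raising the last-step rewards of $M_0$ by at most $R$ yields an instance with
$$\mathrm{Regret}_T\ge\tfrac1{28}\,T\min\{R,\sqrt{n/C}\}.$$
3. *The exponent in (4) is exact.* Let $1\le m\le H$, $(m+2)\Delta\le1$, $R=m\Delta$ and $n=\binom Hm(A-1)^m$. For any learner, there is an instance with uniform gap $\Delta$ and $|\Pi|=n$ on which
$$\mathrm{Regret}_T\ge\tfrac\Delta2\min\big\{T,\lfloor n/(2AH)\rfloor\big\}.$$
This holds even if the learner sees rewards, and the exact values $Q^e(x,\cdot)$ at each visited state.

ASCENT makes $\tilde O(HT)$ comparisons. Claim 2 therefore matches Theorem 1 up to a constant factor in the radius of the count, and polynomial factors in $A$, $H$ and $\log T$. For $m\le H/2$ we have $N_m\le(m+1)n$. Hence (4) and claim 3 determine the number of episodes needed for average regret $\Delta/4$, up to polynomial factors in $A$, $H$ and $1/\Delta$.

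**Results without realizability.** The same algorithm tolerates violations of Assumptions 1 and 3.

**Theorem 3.** Under Assumption 2 alone, for any $R\in[0,H]$ and any $\pi\in\Pi$, the regret bound of Theorem 1 holds with the additional term $\frac2\theta\,\mathbb E\sum_t\varepsilon_\pi(x_{t,0})$, where
$$\varepsilon_\pi(x_0)=V^\star(x_0)-V^\pi(x_0)+\mathbb E^\pi\Big[\max_h\,(D(x_h)-R)_+\ \Big|\ x_0\Big].$$

## 4 Optimal Policies from an Expert Far from Optimal

An expert who errs at a constant rate has a deficit proportional to the remaining time, so Assumption 3 needs $R$ of order $H$. But most of that deficit may be common to all states of a layer. We now remove the common part without estimating it.

TANDEM compares two episodes, and stops the comparison as soon as *either* is cut. Both are then evaluated at the same layer, so the common part cancels. A bonus goes to the episode that was cut first. Primes refer to the second episode.

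**Algorithm 2: TANDEM.** *Input:* $\Pi$, $R$, $\gamma$, $\eta$.

Start with $p$ uniform. For each consecutive pair of episodes:

1. In each episode, draw a policy from $p$ independently and follow it to the end. Call $\mathrm{Score}(x_h,a_h)$ at every step before that episode's cut.
2. Let $\nu=\min\{\tau,\tau'\}$. Multiply $p(\pi)$ by $\exp(\eta\hat g(\pi))$ and normalize, where
$$\begin{aligned}\hat g(\pi)={}&\sum_{h<\nu}\big(W_{h+1}(\pi)-W'_{h+1}(\pi)\big)(\hat u_h-\hat u'_h)\\&+2R\sum_{h\le\nu,\,h<H}\Big[W_h(\pi)\big(c_h(\pi)-\mathbf 1\{\tau'=h\}\big)+W'_h(\pi)\big(c'_h(\pi)-\mathbf 1\{\tau=h\}\big)\Big].\end{aligned}\tag{5}$$

The two episodes need not share an initial state.

### 4.1 Theoretical Analysis

**Assumption 4 (Even deficit).** For a known $R\in(0,H]$, any two states $x,x'$ of the same layer satisfy $|D(x)-D(x')|\le R$.

**Example 2.** Suppose the expected gap of the expert's action is at most $\epsilon$ at every state. Suppose also that the expert mixes: started from any two states of a layer, its state distributions $j$ steps later are within total variation $(1-1/t_{\rm mix})^j$. The deficit is the expert's expected sum of future gaps. So Assumption 4 holds with $R=\epsilon t_{\rm mix}$, although the deficit can be $\epsilon H$.

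**Theorem 4.** Suppose Assumptions 1, 2 and 4 hold, $T$ is even, and the initial states are chosen in advance. Let $N\ge N(5R)$ and $\bar B=B+R$, and set
$$\gamma=\min\Big\{1,\ H\bar B\sqrt{\Lambda/(R^3ANT)}\Big\},\qquad\eta=\frac{R^2\gamma}{64H^3\bar B^2}.$$
Then Algorithm 2 makes at most $(L+2)HT$ queries in expectation, and
$$\mathrm{Regret}_T\le700\,H^3\bar BR^{-3/2}\sqrt{ANT\ln|\Pi|}.$$

In Example 2 with a uniform gap, $N(5R)\le(AH)^{5\epsilon t_{\rm mix}/\Delta}$. This exponent does not depend on the horizon. The instances of Theorem 2 satisfy Assumption 4, so those lower bounds apply here too.

Every episode of TANDEM follows a member of $\Pi$. With i.i.d. initial states, a random one of these policies is therefore $\varepsilon$-optimal in expectation after $\mathrm{poly}(A,H,1/R)\cdot\tilde O(N\ln|\Pi|/\varepsilon^2)$ episodes.

The theorem also applies to RL with an inexact critic. Suppose rewards are observed and the learner has a function $\Phi$ on states. Use the scores $r(x_h,a_h)+\Phi(x_{h+1})-\Phi(x_h)$, let $B\ge2$ bound them, and put $D=V^\star-\Phi$. The proof uses the scores only through their bound and their conditional mean (1), so it is unchanged. This is a learning counterpart of the A* bound for stochastic dynamics, in which generalization takes the place of backtracking.

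## 5 Discussion and Future Work

Comparisons and demonstrations together take a learner from an imperfect expert to the optimal policy. The exploration that remains is confined to the trajectories that the expert's error could be hiding.

Our results have several limits. Both algorithms take time linear in $|\Pi|$, and an oracle-efficient version is open. The guarantees hold in expectation and require a bound $R$. The expert's comparisons must evaluate the same policy that it demonstrates. Finally, $N(\rho)$ can be exponential when many actions are nearly tied. Theorem 2 shows that this cost is real in trees, but the count ignores merging trajectories. It would be useful to combine it with measures such as coverability.

## A Preliminaries

**Lemma 3 (Exponential weights).** Let $p_1$ be uniform, $p_{t+1}\propto p_te^{\eta\hat g_t}$, and $\eta|\hat g_t|\le1$. For every $\pi\in\Pi$,
$$\sum_t\big(\hat g_t(\pi)-\langle p_t,\hat g_t\rangle\big)\le\frac\Lambda\eta+\eta\sum_t\langle p_t,\hat g_t^2\rangle.$$

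*Proof.* The final weight of $\pi$ is at most one, so $\eta\sum_t\hat g_t(\pi)-\Lambda\le\sum_t\ln\langle p_t,e^{\eta\hat g_t}\rangle$. Apply $e^z\le1+z+z^2$ for $z\le1$, and then $\ln(1+z)\le z$. ∎

**Lemma 4 (Telescoping).** Let $\nu\in\{0,\dots,H\}$ be a random time. Suppose each event $\{h<\nu\}$ is determined by $\omega_{h+1}$ and by randomness independent of the episode. Then
$$\mathbb E\sum_{h<\nu}u(x_h,a_h)=D(x_0)-\mathbb E\,\Gamma(\omega_\nu)-\mathbb E\,D(x_\nu),$$
$$V^\star(x_0)-\mathbb E\Big[\sum_{h<\nu}r(x_h,a_h)+V^\star(x_\nu)\Big]=\mathbb E\,\Gamma(\omega_\nu).$$

*Proof.* The event $\{h<\nu\}$ is decided before $x_{h+1}$ is drawn. Multiply (1) by its indicator, take expectations, and sum over $h$. For the second identity, do the same with $\mathrm{gap}(x,a)=V^\star(x)-r(x,a)-\mathbb E[V^\star(x')\mid x,a]$. ∎

## B Missing Proofs

### B.1 Supporting Lemmas

Fix an initial state, a distribution $p$, a threshold $\gamma\in(0,1]$, and $N\ge N(\rho)$. Consider the trajectory obtained by drawing a policy from $p$ and following it for all $H$ steps. The trajectory of Algorithm 1 coincides with it up to $x_\tau$.

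Write $\mathbb E^\pi$ for the expectation when $\pi$ is followed, with $w_h$ and $\tau$ still computed from $p$. Thus $\mathbb E=\sum_\pi p(\pi)\mathbb E^\pi$. Define
$$I_h=\mathbf 1\{w_h\ge\gamma\}=\mathbf 1\{h\le\tau\},\qquad\ell=\mathbb E\,\Gamma(\omega_\tau),\qquad q=\Pr(\tau<H).$$

**Lemma 5 (Change of measure).** For every $\pi$ and every bounded function $F$ of $(\omega_h,x_h)$,
$$\mathbb E[I_hW_h(\pi)F]=\mathbb E^\pi[I_hF].$$

*Proof.* Let $P(x\mid\omega)$ be the law of the state that follows $\omega$. Then
$$\Pr(\omega_h=\omega,\ x_h=x)=\mu(\omega)P(x\mid\omega)\,p(\Pi(\omega)).\tag{6}$$
Under $\mathbb E^\pi$, the last factor becomes $\mathbf 1\{\pi\in\Pi(\omega)\}$. On $\{I_h=1\}$, the ratio of the two is $W_h(\pi)$. ∎

The next lemma charges both the cuts and the importance weights to the learner's own loss.

**Lemma 6.** We have

- (a) $\Pr(\tau<H,\ \Gamma(\omega_\tau)<\rho)\le AHN\gamma$;
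- (b) $q\le AHN\gamma+\ell/\rho$;
- (c) $\mathbb E[I_h/w_h]\le N+\ell/(\rho\gamma)$ for $0\le h\le H$.

*Proof.* For (a), fix $h<H$ and a history $\omega$ of length $h$. The probability of $\{\omega_h=\omega,\tau=h\}$ is zero if $\Pi(\omega)$ is empty. Otherwise it is at most
$$\mu(\omega)\sum_xP(x\mid\omega)\sum_{a:\ p(\Pi(\omega,x,a))<\gamma}p(\Pi(\omega,x,a))\le\mu(\omega)A\gamma.$$
Sum over the histories with loss below $\rho$, and then over $h$.

Markov's inequality gives $\Pr(\Gamma(\omega_\tau)\ge\rho)\le\ell/\rho$. Together with (a), this proves (b).

For (c), by (6) a history with loss below $\rho$ contributes at most $\mu(\omega)\mathbf 1\{\Pi(\omega)\ne\emptyset\}$. These contributions total at most $N$. Any other history with $I_h=1$ has $1/w_h\le1/\gamma$ and forces $\Gamma(\omega_\tau)\ge\rho$. Those contribute at most $\ell/(\rho\gamma)$. ∎

**Lemma 7.** Under a uniform gap $\Delta$, we have $\mathbb E[I_{h+1}(1-w_{h+1})]\le2(\ell/\Delta+q)$ for every $h<H$.

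*Proof.* Given $(\omega_i,x_i)$, the action $a_i$ has law $\sigma_i(a)=p(\Pi(\omega_i,x_i,a))/w_i$. Since $w_i-w_{i+1}\le1-\sigma_i(a_i)$,
$$I_{h+1}(1-w_{h+1})\le\sum_{i<H}I_i\,(1-\sigma_i(a_i)).$$
Let $a_i^\star$ be the optimal action at $x_i$. The conditional mean of $1-\sigma_i(a_i)$ is $1-\sum_a\sigma_i(a)^2\le2(1-\sigma_i(a_i^\star))$. So the right side has expectation at most $2\,\mathbb E\sum_{i<H}I_i\mathbf 1\{a_i\ne a_i^\star\}$. In this last expected sum, the steps $i<\tau$ contribute at most $\ell/\Delta$, and the step $i=\tau$ at most $q$. ∎

### B.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A history with loss below $(m+1)\Delta$ has at most $m$ suboptimal actions. Label the suboptimal actions at each state by $1,\dots,A-1$. There are at most $N_m$ ways to choose the times and labels of those actions. Each choice defines a deterministic policy, whose histories of a given length have total weight one. Finally, $N_m\le(1+(A-1)H)^m\le(AH)^m$. ∎

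*Proof of Lemma 2.* Ask for a demonstration $b$, and let $d=Q^e(x,a)-Q^e(x,b)$. Then $\mathbb E d=u(x,a)$.

Draw $J$ with $\Pr(J=j)=2^{-j}$ for $1\le j\le L$, and $J=0$ otherwise. Compare $a$ with $b$ a total of $2^J$ times, obtaining $Y_1,\dots,Y_{2^J}$. The expected number of comparisons is at most $L+1$.

If $J=0$, set $\Xi=0$. Otherwise let $U,U'$ be the means of the two halves of the sample, and set
$$\Xi=2^J\Big[g\Big(\frac{U+U'}2\Big)-\frac{g(U)+g(U')}2\Big].$$
Clip $\Xi$ to $[-KL,KL]$, add $g(Y_1)$, and output the result. Its magnitude is at most $B$.

Given $b$, the mean of $g(Y_1)+\Xi$ telescopes to $\mathbb E g(\bar Y)$, where $\bar Y$ averages $2^L$ comparisons. By Taylor's theorem, this is within $\frac K2\mathrm{Var}(\bar Y)\le K2^{-L}/8$ of $g(\phi(d))=d$.

It remains to bound the effect of clipping. With $n=2^{J-1}$, Taylor's theorem gives $|\Xi|\le\frac K4n(U-U')^2$. Hoeffding's inequality gives $\Pr(|U-U'|>s\mid J,b)\le2e^{-ns^2}$. Hence $\Pr(|\Xi|>z)\le2e^{-4z/K}$, and clipping changes the mean by at most $\frac K2e^{-4L}$. The total bias is at most $K2^{-L}\le1/(HT)$. For the linear link, $\Xi=0$ and only $Y_1$ is needed. ∎

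### B.3 Proofs of Theorems 1 and 3

Fix $\pi\in\Pi$ and write $\varepsilon_t=\varepsilon_\pi(x_{t,0})$. Theorem 1 is the case $\pi=\pi^\star$, in which $\varepsilon_t=0$. The parameters (3) satisfy
$$\mathcal B:=B\sqrt{8AH^3NT\Lambda/\theta}=\Lambda/\eta=\rho AHN\gamma T,\qquad\mathcal B\ge2.$$

If $\gamma>1$, every episode is cut at once, and $T\le\mathcal B/\rho$. The regret is $\mathbb E\sum_tD(x_{t,0})\le RT+\mathbb E\sum_t\varepsilon_t$, and there are $HT$ queries. Both theorems follow in this case, so assume $\gamma\le1$.

Condition on the past and on $x_{t,0}$, and drop the index $t$. By Lemma 4, the regret of the episode is
$$\mathrm{reg}=\ell+\mathbb E\,D(x_\tau)\ge\ell.$$
Put $s=AHN\gamma+\ell/\rho$. Lemma 6(b) says that $q\le s$.

**The mean of the estimate.** For $\pi'\in\Pi$, define
$$G(\pi')=\mathbb E^{\pi'}\Big[\sum_{h<\tau}u(x_h,a_h)+R\,\mathbf 1\{\tau<H\}\Big].$$
Note that $\mathbf 1\{h<\tau\}=I_{h+1}$, and that $I_hc_h(\pi')=\mathbf 1\{\tau=h\}$ under $\mathbb E^{\pi'}$. The term $-1$ in (2) shifts all policies equally. Lemmas 2 and 5 therefore give
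$$\mathbb E\big[\hat g(\pi)-\langle p,\hat g\rangle\big]\ge G(\pi)-\langle p,G\rangle-2/T.$$
By Lemma 4, $\langle p,G\rangle=D(x_0)-\mathrm{reg}+Rq$. The same lemma gives
$$G(\pi)=D(x_0)-\mathbb E^\pi\Gamma(\omega_\tau)-\mathbb E^\pi\big[(D(x_\tau)-R)\mathbf 1\{\tau<H\}\big]\ge D(x_0)-\varepsilon,$$
because $\mathbb E^\pi\Gamma(\omega_\tau)\le\mathbb E^\pi\Gamma(\omega_H)=V^\star(x_0)-V^\pi(x_0)$. Hence
$$\mathbb E\big[\hat g(\pi)-\langle p,\hat g\rangle\big]\ge\mathrm{reg}-Rs-\varepsilon-2/T.\tag{7}$$

**The range of the estimate.** For $h<\tau$, the factor $|W_{h+1}(\pi')-1|/\kappa_h$ is at most $1/w_{h+1}$ if $\pi'\in\Pi(\omega_{h+1})$, and equals $1/\kappa_h$ otherwise. Both are at most $1/\gamma$.

The second sum in (2) has at most one nonzero term. Indeed, if $W_h(\pi')c_h(\pi')\ne0$, then either $\tau=h$ or $\pi'\notin\Pi(\omega_{h+1})$. Thus $|\hat g|\le(HB+R)/\gamma$, and $\eta|\hat g|\le1$.

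**The second moment.** We have $\langle p,(W_{h+1}-1)^2\rangle=(1-w_{h+1})/w_{h+1}\le\kappa_h/w_{h+1}$. Apply Cauchy–Schwarz to the first sum in (2), and $W_h\le1/\gamma$ together with Lemma 5 to the second. Then Lemma 6 gives
$$\mathbb E\langle p,\hat g^2\rangle\le2HB^2\sum_{h<H}\mathbb E\frac{I_{h+1}}{w_{h+1}}+\frac{2R^2q}\gamma\le\frac{4H^2B^2s}\gamma.$$
By (3), this means $\eta\,\mathbb E\langle p,\hat g^2\rangle\le(\rho-R)s/2$.

**Proof of the regret bound.** Combine the last inequality with (7) and Lemma 3:
$$\mathrm{Regret}_T\le\mathcal B+\frac{\rho+R}2\,\mathbb E\sum_ts_t+2+\mathbb E\sum_t\varepsilon_t.$$
Since $\ell\le\mathrm{reg}$, we also have
$$\mathbb E\sum_ts_t\le(\mathcal B+\mathrm{Regret}_T)/\rho.\tag{8}$$
Now $(\rho+R)/(2\rho)=1-\theta/2$, so
$$\frac\theta2\,\mathrm{Regret}_T\le3\mathcal B+\mathbb E\sum_t\varepsilon_t.$$
As $6\sqrt8<17$, this proves both regret bounds.

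**Proof of the query bound.** A score costs at most $L+2$ queries in expectation, and a cut costs at most $H$. Hence $\mathrm{Queries}_T\le(L+2)HT$.

Under a uniform gap, use $\kappa_h\le\gamma+1-w_{h+1}$ and Lemma 7. The expected number of queries in an episode is then at most
$$(L+2)H(\gamma+2\ell/\Delta+2q)+Hq\le(L+2)H(4s+2\ell/\Delta).$$
By (8), the total is at most $(L+2)H(4\mathcal B+6\,\mathrm{Regret}_T)/\min\{\Delta,\rho\}$. ∎

### B.4 Proof of Theorem 2

**Proof of the first claim.** At $x_0$, action $i\in\{1,2\}$ pays nothing and leads to $y_i$. The rewards at $y_1$ are $(3/4,1/4)$. The expert plays action 1 at $x_0$ and at $y_1$. The two instances differ only at $y_2$.

| Instance | Rewards at $y_2$ | Expert's action at $y_2$ | Optimal action at $x_0$ |
|---|---|---|---|
| First | $(1/2,\,0)$ | 1 | 1 |
| Second | $(1,\,1/2)$ | 2 | 2 |

Let $\Pi$ contain the two optimal policies. In both instances, $Q^e(x,1)-Q^e(x,2)$ equals $1/4$ at $x_0$ and $1/2$ at $y_1$ and $y_2$. A learner that uses only comparisons thus behaves identically in both. A wrong action at $x_0$ costs $1/4$, so the two regrets sum to at least $T/4$.

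For demonstrations, take $H=1$, an expert who plays action 1, and rewards $(1/4,0)$ or $(0,1/4)$. The same argument applies.

**Proof of the second claim.** Let the expert be a deterministic optimal policy of $M_0$. Form $M'$ by raising the last reward of each of the $n$ paths by that path's loss, so that all $n$ become optimal. Form $M_i$ by raising the last reward of path $i$ by a further
$$\epsilon=\min\{R/2,\sqrt{n/(48C)}\}.$$
Every return has risen by an amount in $[0,R]$. So $D\le R$, and all differences of $Q^e$ at a state lie in $[-3/4,3/4]$.

Demonstrations have the same law in all these instances. A comparison of $a$ and $b$ at $x$ involves two paths, namely those that the expert completes after $a$ and after $b$. Its law differs between $M'$ and $M_i$ only if $i$ is one of them. In that case the two Bernoulli means lie in $[1/8,7/8]$ and differ by at most $\epsilon/2$, so their KL divergence is at most $3\epsilon^2$.

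By the chain rule, the laws of the whole interaction satisfy $\sum_i\mathrm{KL}(\mathbb P',\mathbb P_i)\le6\epsilon^2C$. Let $S_i$ be the fraction of episodes that follow path $i$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_i\mathbb E_iS_i\le\frac1n+\sqrt{\frac{3\epsilon^2C}n}\le\frac34.$$
In $M_i$, every other path loses at least $\epsilon$. So some $M_i$ has regret at least $\epsilon T/4$, and $\epsilon\ge\frac17\min\{R,\sqrt{n/C}\}$.

**Proof of the third claim.** Take a tree in which action 1 pays $\Delta$ and all other actions pay nothing. The expert always plays action 1. Call any other action a deviation, and let $\Pi$ consist of the $n$ paths with exactly $m$ deviations. The instance $M_i$ adds $(m+1)\Delta$ to the last reward of path $i$. Rewards and differences of $Q^e$ are at most $(m+2)\Delta\le1$.

Off path $i$, the expert is optimal and the gap is $\Delta$. Now consider a state on path $i$ with $j$ deviations remaining, counting the current step. Measure values relative to a payment of $\Delta$ for each remaining step. The action on the path has $Q^\star$-value $(m+1-j)\Delta\ge\Delta$, and every other action has value at most zero. The deficit is zero if $j=0$, and $(m+1-j)\Delta\le m\Delta$ otherwise. So $M_i$ has uniform gap $\Delta$ and $D\le R$.

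Let $y_i$ be the state at which path $i$ makes its last deviation. Until $y_i$ is visited, all rewards, demonstrations and values of $Q^e$ that the learner sees are the same as in the original tree. Hence the probability of visiting $y_i$ in the first $k$ episodes is the same in both MDPs.

An episode visits $H$ states, and each equals $y_i$ for at most $A-1$ indices $i$. For $k=\min\{T,\lfloor n/(2AH)\rfloor\}$, some $y_i$ is therefore visited with probability at most $1/2$. Each episode of $M_i$ that misses $y_i$ loses at least $\Delta$. ∎

### B.5 Proof of Theorem 4

The query bound follows from Lemma 2. If $\gamma=1$, the claimed regret bound exceeds $HT$, so assume $\gamma<1$. Put $\rho=5R$, and condition on everything before a given pair of episodes. The initial states $x_0,x_0'$ are fixed, so the two episodes are independent. Let $\mathrm{reg}$ and $\mathrm{reg}'$ be their regrets.

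**The mean of the estimate.** Define the payoff of the first episode against the second by
$$\Psi=\sum_{h<\nu}\big(u(x_h,a_h)-u(x'_h,a'_h)\big)+2R\big(\mathbf 1\{\tau<\tau'\}-\mathbf 1\{\tau'<\tau\}\big).$$
Write $\mathbb E^{\pi,p}$ when the first episode follows $\pi$ and the second follows a draw from $p$. Define $\mathbb E^{p,\pi}$ in the same way. Observe that
$$\mathbf 1\{\tau<\tau'\}-\mathbf 1\{\tau'<\tau\}=\sum_{h<H}I_hI'_h\big(\mathbf 1\{\tau=h\}-\mathbf 1\{\tau'=h\}\big).$$
Apply Lemma 5 to each term of (5), in the episode whose weight appears in that term. This gives $\mathbb E\hat g(\pi)=\mathbb E^{\pi,p}\bar\Psi-\mathbb E^{p,\pi}\bar\Psi$, where $\bar\Psi$ is $\Psi$ with $u$ replaced by the mean of the score. Consequently,
$$\mathbb E\langle p,\hat g\rangle=0,\qquad\mathbb E\hat g(\pi^\star)\ge\mathbb E^{\pi^\star,p}\Psi-\mathbb E^{p,\pi^\star}\Psi-4/T.\tag{9}$$

**The payoff of the optimal policy.** Under $\mathbb E^{\pi^\star,p}$, define
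$$\lambda=\mathbb E\,\Gamma(\omega'_\nu),\qquad\alpha=\Pr(\tau<\tau'),\qquad\beta=\Pr(\tau'\le\tau,\ \tau'<H).$$
Then $\Pr(\nu<H)=\alpha+\beta$. Apply Lemma 4 to both episodes. The first has no loss. The states $x_\nu$ and $x'_\nu$ lie in the same layer, so Assumption 4 gives $D(x_\nu)-D(x'_\nu)\le R\,\mathbf 1\{\nu<H\}$. Therefore
$$\begin{aligned}\mathbb E^{\pi^\star,p}\Psi-\big(D(x_0)-D(x_0')\big)&\ge\lambda-R(\alpha+\beta)+2R(\alpha-\beta)\\&=\lambda+R(\alpha+\beta)-4R\beta.\end{aligned}$$

The second episode has its usual law, and $\nu=\tau'$ on the event that defines $\beta$. Lemma 6(a) and Markov's inequality thus give $\beta\le AHN\gamma+\lambda/(5R)$.

Next, condition on the first episode, on the second policy, and on the second trajectory up to $x'_\nu$. The remaining expected loss of the second episode is at most $H\,\mathbf 1\{\nu<H\}$. Hence $\mathrm{reg}'\le\lambda+H(\alpha+\beta)$. Since $R\le H$, these three bounds yield
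$$\mathbb E^{\pi^\star,p}\Psi\ge D(x_0)-D(x'_0)+\frac R{5H}\,\mathrm{reg}'-4RAHN\gamma.$$
Exchanging the episodes gives the corresponding bound on $-\mathbb E^{p,\pi^\star}\Psi$. The initial deficits cancel in the sum, so (9) implies
$$\mathbb E\big[\hat g(\pi^\star)-\langle p,\hat g\rangle\big]\ge\frac R{5H}(\mathrm{reg}+\mathrm{reg}')-8RAHN\gamma-\frac4T.\tag{10}$$

**The range and second moment.** The estimate (5) is a sum of at most $2H$ terms from each episode. Each term is a weight $I_hW_h(\pi)$ or $I'_hW'_h(\pi)$ times a factor of magnitude at most $2\bar B$. Thus $|\hat g|\le8H\bar B/\gamma$, and $\eta|\hat g|\le1$.

Since $\langle p,W_h^2\rangle=1/w_h$, Cauchy–Schwarz and Lemma 6(c) give
$$\eta\,\mathbb E\langle p,\hat g^2\rangle\le32\eta H^2\bar B^2\Big(2N+\frac{\ell+\ell'}{5R\gamma}\Big)\le RAHN\gamma+\frac R{10H}(\mathrm{reg}+\mathrm{reg}').\tag{11}$$
The last step uses $\ell\le\mathrm{reg}$ and $\ell'\le\mathrm{reg}'$.

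**Proof of the regret bound.** Sum (10) and (11) over the $T/2$ pairs and apply Lemma 3:
$$\frac R{10H}\,\mathrm{Regret}_T\le\frac{64H^3\bar B^2\Lambda}{R^2\gamma}+\frac92RAHN\gamma T+2\le70\,H^2\bar B\sqrt{\frac{ANT\Lambda}R}.$$
Multiplying by $10H/R$ completes the proof. ∎
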